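\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\numberwithin{equation}{section}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sing}{Sing}
\DeclareMathOperator{\Div}{Div}
\newcommand{\ran}{\mathbf{ran}}
\newcommand{\cone}{\mathbf{cone}}
\newcommand{\intr}{\mathbf{int}\,}
\newcommand{\R}{\mathbb{R}}

\title[Prescribed Cosmic Divergence]
{Translated Operators, Prescribed Cosmic Accumulation Points,
and Sets of Cosmic Divergence in Euclidean Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ryu [J.\ Fixed Point Theory Appl.\ \textbf{20} (2018), 109] showed that
the iterates of a non-expansive operator can escape to infinity without
a limiting direction. He confined their limit directions to a cone and
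conjectured that such cosmic divergence is unusual.
This paper determines exactly how far these statements can be improved
for the translates $T+w$ of a non-expansive operator $T$ on $\R^d$.
We characterize all maps that send $w$ to the set of limit directions
of $T+w$. Where the minimal displacement vector is zero, the only
restrictions are Ryu's cone, compactness, connectedness, and an
$F_\sigma$ condition in $w$. One proximal operator realizes any
admissible prescription for all $w$ simultaneously.
It follows that the sets of $w$ at which cosmic divergence occurs are
exactly the $G_{\delta\sigma}$ subsets of the singular sets of convex
hypersurfaces. For $d\ge2$, their Hausdorff dimension is at most $d-2$,
and this bound is attained.
\end{abstract}

\maketitle

\section{Introduction}
Let $T:\R^d\to\R^d$ be non-expansive in the Euclidean norm.
For $w\in\R^d$, consider the translate $T_w(x)=T(x)+w$ and its iteration
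\begin{equation}
x^{k+1}=T(x^k)+w.
\label{eq:iter}
\end{equation}
This is the fixed-point iteration for the equation $x-T(x)=w$.
When $T=I-\nabla f$, it is gradient descent on
$f-\langle w,\cdot\rangle$.

If $T_w$ has no fixed point, then $\|x^k\|\to\infty$, and we define the
set of \emph{cosmic accumulation points}
\[
Q_T(w)=\text{accumulation points of }x^k/\|x^k\|.
\]
If $T_w$ has a fixed point, we set $Q_T(w)=\emptyset$.
We say $T_w$ \emph{converges cosmically} if $Q_T(w)$ is a singleton, and
we call
\[
\Div(T)=\{w\in\R^d\mid Q_T(w)\text{ has more than one point}\}
\]
the \emph{set of cosmic divergence} of $T$.

The set $D=\overline{\ran(I-T)}$ is convex. For $w\notin D$, Pazy's
theorem \cite{Pazy} gives
\begin{equation}
Q_T(w)=\left\{\frac{w-P_D(w)}{\|w-P_D(w)\|}\right\},
\label{eq:outside}
\end{equation}
where $P_D$ is the projection onto $D$. What remains is the case
$w\in D$, in which the minimal displacement vector of $T_w$ is zero.

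Bauschke, Douglas, and Moursi \cite{BDM} conjectured that cosmic
divergence never occurs, and Ryu \cite{Ryu} refuted this with a proximal
operator on $\R^2$. Ryu also located the cosmic accumulation points.
For a closed convex set $D$ and $w\in D$, define
\begin{gather*}
K(w)=\overline{\cone(w-D)},\qquad
N(w)=\{u\mid\langle u,p-w\rangle\le0\text{ for all }p\in D\},\\
C(w)=S\cap K(w)\cap N(w),
\end{gather*}
where $S$ is the unit sphere. The normal cone $N(w)$ is the dual cone of
$K(w)$. In this notation, \cite[Theorem~5.4]{Ryu} reads
\begin{equation}
Q_T(w)\subseteq C(w).
\label{eq:ryu}
\end{equation}

Ryu closed with two remarks. He conjectured that cosmic convergence
usually holds, and he doubted that firm non-expansiveness would
strengthen the separation theorem behind \eqref{eq:ryu}.
Later, Guti\'errez and Karlsson \cite{GK} asked what the set of limit
directions can be when it is not a point.
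Looking at all translates of $T$ together lets us treat these three
matters at once. In particular, it gives the word ``usually'' a meaning.

\subsection{Contribution and organization of this paper}
Our main result is a complete description of the maps $w\mapsto Q_T(w)$.

\begin{thm}
\label{thm:main}
Let $D\subseteq\R^d$ be nonempty, closed, and convex, and let a set
$\Omega(w)\subseteq S$ be given for each $w\in D$.
There is a non-expansive $T:\R^d\to\R^d$ with
\[
\overline{\ran(I-T)}=D,\qquad Q_T(w)=\Omega(w)\quad\text{for all }w\in D
\]
if and only if the following conditions hold.
\begin{itemize}
\item[(A)] Each $\Omega(w)$ is a compact connected subset of $C(w)$,
possibly empty.
\item[(B)] For each open $U\subseteq\R^d$, the set
$\{w\in D\mid\Omega(w)\subseteq U\}$ is $F_\sigma$.
\end{itemize}
When they hold, $T$ can be taken to be the proximal operator of a closed
proper convex function.
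\end{thm}

Condition (B) comes only from the continuity of $x^k$ in $w$.
So once $D$ is fixed, non-expansiveness imposes no further relation
between the limit directions of different translates, even though one
operator has to produce all of them.

For a closed convex set $D$ with nonempty interior, let $\Sing D$ be the
set of boundary points at which $D$ has more than one supporting
hyperplane.

\begin{thm}
\label{thm:div}
A set $E\subseteq\R^d$ equals $\Div(T)$ for some non-expansive
$T:\R^d\to\R^d$ if and only if $E$ is $G_{\delta\sigma}$ and
$E\subseteq\Sing D$ for some closed convex set $D$ with nonempty
interior. In that case $T$ can be taken to be a proximal operator.
\end{thm}

Section~\ref{s:prelim} collects the facts we need.
Section~\ref{s:real} builds the operator of Theorem~\ref{thm:main}.
Section~\ref{s:div} uses it to obtain equality in \eqref{eq:ryu} at
every $w\in D$, and to prescribe $\Div(T)$.
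Section~\ref{s:pos} proves the necessity halves of both theorems,
interprets them, and compares them with earlier work.

\section{Preliminaries}
\label{s:prelim}
Write $B$ for the closed unit ball. A set is $F_\sigma$ if it is a
countable union of closed sets, $G_\delta$ if its complement is
$F_\sigma$, and $G_{\delta\sigma}$ if it is a countable union of
$G_\delta$ sets. We write $t_+=\max\{t,0\}$ and use the convention
$\dist(x,\emptyset)=1$.

\begin{fact}
\label{fact:orbit}
Let $T:\R^d\to\R^d$ be non-expansive, let $D=\overline{\ran(I-T)}$, and
let $\{x^k\}_{k\ge0}$ satisfy \eqref{eq:iter}.
Then $D$ is convex and $x^k/k\to w-P_D(w)$ \cite{Pazy}.
If $T_w$ has no fixed point, then $\|x^k\|\to\infty$
\cite[Theorem~2]{RS}, and $Q_T(w)$ does not depend on $x^0$
\cite[Lemma~2.2]{Ryu}.
\end{fact}

\begin{fact}[\cite{Moreau}]
\label{fact:prox}
Let $g$ be closed, proper, and convex, with conjugate $g^*$.
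Then $\Prox_g$ is non-expansive, $I-\Prox_g=\Prox_{g^*}$, and
$\Prox_g(z)=p$ if and only if $z-p\in\partial g(p)$.
\end{fact}

\begin{fact}[\cite{AK}]
\label{fact:ak}
Let $d\ge2$, and let $D\subseteq\R^d$ be closed and convex with nonempty
interior. Then $\Sing D$ is a countable union of sets of finite
$(d-2)$-dimensional Hausdorff measure.
\end{fact}

We will use two simple observations. First, the closed convex sets
$(w-D)/t$ increase as $t\downarrow0$, and their union is dense in $K(w)$.
Second, any two vectors of $K(w)\cap N(w)$ have nonnegative inner
product. Hence every convex subcone of $K(w)\cap N(w)$ meets $S$ in a
connected set, since the segment between two of its unit vectors avoids
$0$ and can be normalized. In particular, $C(w)$ is compact and
connected.

\begin{lem}
\label{lem:cone}
Let $D$ be closed and convex with $\rho B\subseteq D$, where $\rho>0$.
\begin{itemize}
\item[(a)] If $w\in D$ and $u\in N(w)$, then
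$\langle u,w\rangle\ge\rho\|u\|$.
\item[(b)] There is a map $q:\partial D\to S$ such that $q(w)\in C(w)$
for all $w\in\partial D$ and $q^{-1}(U)$ is $F_\sigma$ for all open $U$.
\item[(c)] If $w\in\Sing D$, then $C(w)$ has more than one point.
\end{itemize}
\end{lem}
\begin{proof}
For (a), take $p=\rho u/\|u\|$ in the definition of $N(w)$.

Let $w\in\partial D$, so that $N(w)\ne\{0\}$. The polar cone of $N(w)$
is $-K(w)$, so Moreau's decomposition gives
\[
\pi(w):=P_{N(w)}(w)=w-P_{-K(w)}(w).
\]
With (a), this implies
\begin{equation}
\langle u,\pi(w)\rangle\ge\langle u,w\rangle\ge\rho\|u\|
\qquad\text{for all }u\in N(w).
\label{eq:pi}
\end{equation}
Thus $\pi(w)$ is nonzero and lies in the dual cone of $N(w)$, which is
$K(w)$. Set $q(w)=\pi(w)/\|\pi(w)\|\in C(w)$.
Projections onto an increasing family of closed convex sets converge to
the projection onto the closure of the union, so
\[
P_{-K(w)}(w)=\lim_{t\downarrow0}P_{(D-w)/t}(w)
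=\lim_{t\downarrow0}\frac{P_D(w+tw)-w}{t}.
\]
Therefore $\pi$ is a pointwise limit of continuous maps. Preimages of
open sets under $\pi$, and hence under $q$, are $F_\sigma$.
This proves (b).

If $w\in\Sing D$, there is a unit vector $u\in N(w)$ not parallel to
$\pi(w)$. By \eqref{eq:pi}, the vector $\pi(w)+\rho u\in N(w)$ also lies
in the dual cone of $N(w)$. Its direction is a second point of $C(w)$.
\end{proof}

\section{Counter example: prescribed cosmic accumulation points}
\label{s:real}
This section proves that (A) and (B) are sufficient in
Theorem~\ref{thm:main}. We build $I-T$ as the proximal operator of a
function on $D$ that is a sum of thinner and thinner boundary layers.
The $n$th layer is shaped by a vector field $Y_n$. For each $w$ that is
to have no fixed point, the iterates of $T_w$ follow the polygon with
sides $Y_1(w),Y_2(w),\dots$. We then design the fields.

Until Section~\ref{ss:finish}, assume $\rho B\subseteq D$ for some
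$\rho\in(0,1]$.

\subsection{Following a polygon}
The following lemma determines the cosmic accumulation points of an
operator from its values on a sequence of test points. The idea of
tracking the distance to such points comes from Ji, Dud\'ik, Schapire,
and Telgarsky \cite{JDST}, who used it to compare gradient descent with
the regularization path.

\begin{lem}
\label{lem:shadow}
Let $R:\R^d\to\R^d$ be non-expansive. Let $a_n\in[0,1]$ and assume
$\ell_n=a_1+\dots+a_n\to\infty$. Assume that for $n\ge n_0$ we have
$z_n,e_n\in\R^d$, $\nu_n\in S$, and $s_n>0$ with
\[
R(z_n)=z_n+s_n\nu_n,\qquad z_{n+1}=z_n+a_{n+1}\nu_n+e_n,
\]
and that
\[
\sum_{m=n_0}^n(s_m+\|e_m\|)=o(\ell_n),\qquad
\liminf_{n\to\infty}\|z_n\|/\ell_n>0.
\]
Then $R$ has no fixed point, and its cosmic accumulation points are the
accumulation points of $z_n/\|z_n\|$.
\end{lem}
\begin{proof}
For any $x$ we have $\|R(x)-z_n-s_n\nu_n\|\le\|x-z_n\|$. The triangle
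inequality and expansion of the square give, respectively,
\begin{align}
\|R(x)-z_n\|&\le\|x-z_n\|+s_n,\label{eq:any}\\
\|R(x)-z_n\|&<\|x-z_n\|
\qquad\text{if }\langle\nu_n,R(x)-z_n\rangle\le0.\label{eq:behind}
\end{align}
Expanding $\|x-z_n-a_{n+1}\nu_n\|^2$ and using $a_{n+1}^2\le a_{n+1}$,
we also get
\begin{equation}
\|x-z_{n+1}\|\le\sqrt{\|x-z_n\|^2+a_{n+1}}+\|e_n\|
\qquad\text{if }\langle\nu_n,x-z_n\rangle\ge0.
\label{eq:ahead}
\end{equation}
Next, suppose nonnegative numbers $r_n$ satisfy
\begin{equation}
r_{n+1}\le\sqrt{r_n^2+a_{n+1}}+s_n+\|e_n\|.
\label{eq:rec}
\end{equation}
The function $t\mapsto\sqrt{t^2+a}$ is nondecreasing and $1$-Lipschitz
on $[0,\infty)$, so induction gives
\[
r_n\le\sqrt{r_{n_0}^2+\ell_n}+\sum_{m=n_0}^{n-1}(s_m+\|e_m\|)=o(\ell_n).
\]

If $x^\star$ were a fixed point, \eqref{eq:behind} would force
$\langle\nu_n,x^\star-z_n\rangle>0$ for all $n\ge n_0$. By
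\eqref{eq:ahead}, the numbers $r_n=\|x^\star-z_n\|$ would satisfy
\eqref{eq:rec}. This gives $\|z_n\|=o(\ell_n)$, a contradiction.

Now let $x^{k+1}=R(x^k)$. Put $k_{n_0-1}=0$, and let $k_n$ be the least
$k\ge k_{n-1}$ with $\langle\nu_n,x^k-z_n\rangle>0$. It exists, because
otherwise \eqref{eq:behind} would keep the iterates bounded, contrary to
Fact~\ref{fact:orbit}. Set $r_n=\|x^{k_{n-1}}-z_n\|$.
Inequality \eqref{eq:behind} applies to all steps from $k_{n-1}$ to
$k_n$ except the last, to which we apply \eqref{eq:any}. So
\[
\|x^k-z_n\|\le r_n+s_n\qquad\text{for }k_{n-1}\le k\le k_n.
\]
Combining this with \eqref{eq:ahead} at $x=x^{k_n}$ gives
\eqref{eq:rec}. Therefore
\[
\max_{k_{n-1}\le k\le k_n}\|x^k-z_n\|=o(\ell_n)=o(\|z_n\|).
\]
In particular $\|x^{k_n}\|\to\infty$, so $k_n\to\infty$. The nonempty
finite intervals $[k_{n-1},k_n]$ thus cover all indices, and the two
normalized sequences have the same accumulation points.
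\end{proof}

\subsection{General construction}
Let $Y_1,Y_2,\dots:\R^d\to B$ be arbitrary continuous maps.
Choose smooth compactly supported maps $Z_n:\R^d\to B$ with
$\|Z_n-Y_n\|\le2^{-n}$ on $nB$. Let $M_n\ge1$ be a Lipschitz constant
for both $Z_n$ and its Jacobian $Z_n'$. Define
\[
\varepsilon_0=1,\qquad
\varepsilon_n=\min\{2^{-n}/M_n,\ \rho\,\varepsilon_{n-1}^3\}.
\]

For $\varepsilon>0$, let
\[
H_\varepsilon(x)=
\begin{cases}
\dist(x,D)^2/(2\varepsilon)&\text{if }\dist(x,D)\le\varepsilon,\\
\dist(x,D)-\varepsilon/2&\text{otherwise.}
\end{cases}
\]
This function is convex, $1$-Lipschitz, and continuously differentiable.
Its gradient is $(x-P_D(x))/\varepsilon$ where
$\dist(x,D)\le\varepsilon$. The $n$th layer is
\[
h_n(p)=H_{\varepsilon_n}\big(p+\varepsilon_nZ_n(p)\big),
\]
and we define
\begin{equation}
g(p)=
\begin{cases}
\frac12\|p\|^2+\sum_{n\ge1}h_n(p)&\text{if }p\in D,\\
\infty&\text{otherwise,}
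\end{cases}
\qquad T=I-\Prox_g.
\label{eq:T}
\end{equation}

For $p\in D$, the point $p+\varepsilon_nZ_n(p)$ is within
$\varepsilon_n\|Z_n(p)\|$ of $D$. So $0\le h_n(p)\le\varepsilon_n/2$ and
\begin{equation}
\nabla h_n(p)=\big(I+\varepsilon_nZ_n'(p)\big)^{\mathsf T}\Phi_n(p),
\qquad
\Phi_n(p)=\frac{(I-P_D)(p+\varepsilon_nZ_n(p))}{\varepsilon_n},
\label{eq:grad}
\end{equation}
where $\|\Phi_n(p)\|\le\|Z_n(p)\|\le1$. Since
$\varepsilon_nM_n\le2^{-n}$, we have
\begin{equation}
\|\nabla h_n(p)-\Phi_n(p)\|\le2^{-n}\qquad\text{for }p\in D.
\label{eq:close}
\end{equation}
Since $I-P_D$ is non-expansive, $\Phi_n$ is
$(2/\varepsilon_n)$-Lipschitz. By \eqref{eq:grad}, $\nabla h_n$ is
Lipschitz on $D$ with constant $4/\varepsilon_n+1\le5/\varepsilon_n$.

The layers need not be convex. However, they are so thin that the one
quadratic term in \eqref{eq:T} compensates for all of them. This is why
the fields can depend on the point in an arbitrary way.

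\begin{lem}
\label{lem:g}
The function $g$ is closed, proper, and convex, $T=\Prox_{g^*}$, and
$\overline{\ran(I-T)}=D$. If $p\in D$ and
$\sum_n\|\nabla h_n(p)\|<\infty$, then
\[
z(p)=2p+\sum_{n\ge1}\nabla h_n(p)
\]
satisfies $T_w(z(p))=z(p)+w-p$ for all $w$.
\end{lem}
\begin{proof}
Let $y=\nabla H_{\varepsilon_n}(p+\varepsilon_nZ_n(p))$, so
$\|y\|\le1$. Convexity of $H_{\varepsilon_n}$ and Taylor's formula for
$Z_n$ give
\begin{align*}
h_n(p')-h_n(p)
&\ge\big\langle y,\ p'-p+\varepsilon_n(Z_n(p')-Z_n(p))\big\rangle\\
&\ge\langle\nabla h_n(p),p'-p\rangle-2^{-n-1}\|p'-p\|^2
\end{align*}
for all $p$ and $p'$. So $g_n=h_n+2^{-n-1}\|\cdot\|^2$ is convex.
On $D$ we have $g=\sum_ng_n$, and $\sum_nh_n$ converges uniformly there.
Thus $g$ is closed, proper, and convex, and $T=\Prox_{g^*}$ by
Fact~\ref{fact:prox}.

If $p\in D$ and $\sum_n\|\nabla h_n(p)\|<\infty$, adding the gradient
inequalities of the $g_n$ gives $z(p)-p\in\partial g(p)$. Hence
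$\Prox_g(z(p))=p$, which is the stated identity. For $p\in\intr D$, we
have $\nabla h_n(p)=0$ for large $n$ by \eqref{eq:grad}. Therefore
$\intr D\subseteq\ran(I-T)\subseteq D$.
\end{proof}

\begin{lem}
\label{lem:general}
Let $T$ be as in \eqref{eq:T}, let $w\in D$, and put
$X_n=Y_1(w)+\dots+Y_n(w)$.
\begin{itemize}
\item[(a)] If $\sum_n\|Y_n(w)\|<\infty$, then $T_w$ has a fixed point.
\item[(b)] Assume $Y_n(w)=a_n(u_n+\delta_n)$, where $a_n\in[0,1]$,
$\sum_na_n=\infty$, $u_n\in C(w)$, and $\delta_n\to0$. Then $T_w$ has no
fixed point, and $Q_T(w)$ is the set of accumulation points of
$X_n/\|X_n\|$.
\end{itemize}
\end{lem}
\begin{proof}
The $O$ and $o$ terms below may depend on $w$. Note that
$Z_n(w)=Y_n(w)+O(2^{-n})$.

In case (a), \eqref{eq:close} and $\|\Phi_n(w)\|\le\|Z_n(w)\|$ show that
$\sum_n\|\nabla h_n(w)\|<\infty$. By Lemma~\ref{lem:g}, $z(w)$ is a
fixed point.

For (b), put $\ell_n=a_1+\dots+a_n$. We verify the assumptions of
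Lemma~\ref{lem:shadow}. Each of the two cones that define $C(w)$ is
needed for one step.

We first use $u_n\in N(w)$. It gives $P_D(w+\varepsilon_na_nu_n)=w$.
As $I-P_D$ is non-expansive,
$\|\Phi_n(w)-a_nu_n\|\le\|Z_n(w)-a_nu_n\|$. With \eqref{eq:close}, we
obtain
\begin{equation}
\nabla h_n(w)=a_nu_n+O\big(2^{-n}+a_n\|\delta_n\|\big).
\label{eq:side}
\end{equation}

We next use $u_{n+1}\in K(w)$. Let $b_n$ be the projection of $u_{n+1}$
onto $(w-D)/\varepsilon_n^2$. As $t\downarrow0$, the functions
$\dist(\cdot,(w-D)/t)$ decrease to $0$ on the compact set $S\cap K(w)$.
The convergence is uniform by Dini's theorem, so $b_n-u_{n+1}\to0$.
Define
\[
p_n=(1-\varepsilon_n^3)(w-\varepsilon_n^2b_n).
\]
Then
\begin{equation}
w-p_n=\varepsilon_n^2\big(u_{n+1}+o(1)\big).
\label{eq:pn}
\end{equation}
Since $w-\varepsilon_n^2b_n\in D$ and $\rho B\subseteq D$, convexity
gives $p_n+\rho\varepsilon_n^3B\subseteq D$. For $m>n$ we have
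$\varepsilon_m\le\rho\varepsilon_n^3$, so $\nabla h_m(p_n)=0$ by
\eqref{eq:grad}. For $m\le n$ we have
\[
\|\nabla h_m(p_n)-\nabla h_m(w)\|
\le5\|p_n-w\|/\varepsilon_n=O(\varepsilon_n).
\]
Thus the points $z_n=z(p_n)$ are well defined and satisfy
\begin{equation}
z_n=2w+\sum_{m=1}^n\nabla h_m(w)+O(n2^{-n}).
\label{eq:zn}
\end{equation}

By Lemma~\ref{lem:g} and \eqref{eq:pn}, for large $n$ we can write
$T_w(z_n)=z_n+s_n\nu_n$ with $0<s_n=O(4^{-n})$, $\nu_n\in S$, and
$\nu_n-u_{n+1}\to0$. By \eqref{eq:side} and \eqref{eq:zn},
\[
\|z_{n+1}-z_n-a_{n+1}\nu_n\|\le O(n2^{-n})+a_{n+1}\,o(1).
\]
The partial sums of these errors are $o(\ell_n)$. The same two equations
give
\[
z_n=\sum_{m=1}^na_mu_m+o(\ell_n)=X_n+o(\ell_n).
\]
Lemma~\ref{lem:cone}(a) now yields
$\langle z_n,w\rangle\ge\rho\ell_n-o(\ell_n)$, so
$\liminf\|z_n\|/\ell_n>0$. Hence Lemma~\ref{lem:shadow} applies to
$R=T_w$, and $z_n/\|z_n\|-X_n/\|X_n\|\to0$.
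\end{proof}

\subsection{Design of the fields $Y_n$}
\label{ss:design}
Assume $\Omega$ satisfies (A) and (B), and let
$W=\{w\in D\mid\Omega(w)\ne\emptyset\}$.
We first find a curve for each $w\in W$ that accumulates exactly on
$\Omega(w)$. The curves must depend continuously on $w$, although
$\Omega$ need not.

\begin{lem}
\label{lem:curve}
There is a continuous $V:\R^d\times[0,\infty)\to B$ such that, for each
$w\in W$, the set of accumulation points of $V(w,\tau)$ as
$\tau\to\infty$ is $\Omega(w)$.
\end{lem}
\begin{proof}
We may assume $W\ne\emptyset$. In this proof, closed and $F_\sigma$
subsets of $W$ are meant relative to $W$.

\emph{A tree of neighborhoods.}
Let $\mathcal U$ be the countable family of finite unions of bounded
open coordinate boxes with rational vertices. It is closed under finite
intersections. Each member has finitely many components, and these
belong to $\mathcal U$. By (B), there are $U_n\in\mathcal U$ and closed
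$F_n\subseteq W$, for $n\ge1$, such that
\[
\{w\in W\mid\Omega(w)\subseteq U\}=\bigcup_{n:\,U_n=U}F_n
\qquad\text{for each }U\in\mathcal U.
\]
For $w\in W$, let $O_0(w)=(-2,2)^d$. If $w\notin F_n$, let
$O_n(w)=O_{n-1}(w)$. If $w\in F_n$, let $O_n(w)$ be the component of
$O_{n-1}(w)\cap U_n$ that contains the connected set $\Omega(w)$.
The sets $O_n(w)$ are open, connected, and decreasing in $n$, and they
contain $\Omega(w)$. As $\Omega(w)$ is compact, each of its
neighborhoods contains $O_n(w)$ for large $n$.

A \emph{node} of level $n$ is a string $\sigma=(O_0(w),\dots,O_n(w))$
that occurs for some $w\in W$. Write $W_\sigma$ for the set of such $w$
and $O_\sigma$ for the last entry. For $n\ge1$, deleting the last entry
gives the parent $\sigma^-$. Each level has finitely many nodes.

Each $W_\sigma$ is $F_\sigma$, by induction on the level. Indeed,
$W_\sigma$ is the intersection of $W_{\sigma^-}$ with the union of
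\begin{itemize}
\item $W\setminus F_n$, if $O_\sigma=O_{\sigma^-}$, and
\item $\{w\in F_n\mid\Omega(w)\subseteq O_\sigma\}$, if $O_\sigma$ is a
component of $O_{\sigma^-}\cap U_n$.
\end{itemize}
The sets $W_\sigma$ of one level partition $W$, so $W\setminus W_\sigma$
is $F_\sigma$ too.

\emph{Continuous indicators.}
Let $\sigma$ have level $n\ge1$. Write $W_\sigma=\bigcup_mA_m$ and
$W\setminus W_\sigma=\bigcup_mA_m'$ as increasing unions of closed
subsets of $W$. For $w\in\R^d$ and integers $j>n$, put
\[
\chi_\sigma(w,j)=\max_{1\le m\le j}
\min\big\{(1-j\dist(w,A_m))_+,\ j\dist(w,A_m')\big\}.
\]
Put $\chi_\sigma(w,j)=0$ for integers $0\le j\le n$, and interpolate
linearly in the second variable. Then
$\chi_\sigma:\R^d\times[0,\infty)\to[0,1]$ is continuous.
If $w\in A_m$, the $m$th term equals $1$ for large $j$.
If $w\in A_m'$, the terms of index at least $m$ vanish, and the others
vanish for large $j$. So for each $w\in W$ and all large $\tau$,
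$\chi_\sigma(w,\tau)$ equals $1$ if $w\in W_\sigma$ and $0$ otherwise.

\emph{Moving in the tree.}
Define continuous functions $\alpha_\sigma(w,\tau)\in[0,2]$ by
$\alpha_{\mathrm{root}}=2$ and
\[
\alpha_\sigma=2\min\Big\{(\alpha_{\sigma^-}-1)_+,\
\Big(\chi_\sigma-\sum_{\sigma'}\chi_{\sigma'}\Big)_+\Big\},
\]
where $\sigma'$ runs over the other children of $\sigma^-$.
Let $t_\sigma=\min\{\alpha_\sigma,1\}$. If $t_\sigma(w,\tau)>0$, then
$t_{\sigma^-}=1$, all siblings have $t_{\sigma'}=0$, and the level of
$\sigma$ is less than $\tau$. So at each $(w,\tau)$ the nodes with
$t_\sigma>0$ form a finite chain that starts at the root. All its nodes,
except possibly the last, have $t_\sigma=1$.

Pick $c_\sigma\in O_\sigma$ for every node. For $\sigma$ of level
$n\ge1$, pick a path $\gamma_\sigma:[0,1]\to O_{\sigma^-}$ from
$c_{\sigma^-}$ to $c_\sigma$ that passes within $1/n$ of every point of
$O_{\sigma^-}$. This is possible because $O_{\sigma^-}$ is bounded,
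open, and connected. Define
\[
V(w,\tau)=c_{\mathrm{root}}+\sum_{\sigma\ne\mathrm{root}}
\big(\gamma_\sigma(t_\sigma(w,\tau))-\gamma_\sigma(0)\big).
\]
Only finitely many terms contribute for bounded $\tau$, so $V$ is
continuous. The sum telescopes: $V=\gamma_\sigma(t_\sigma)$ if the last
node of the chain is $\sigma\ne\mathrm{root}$.

Fix $w\in W$ and $n\ge1$, and let $\sigma_n$ be the node of level $n$
with $w\in W_{\sigma_n}$. For large $\tau$ we have
$\alpha_{\sigma_n}(w,\tau)=2$, and therefore $V(w,\tau)\in O_n(w)$.
As $n$ is arbitrary, $\dist(V(w,\tau),\Omega(w))\to0$.
On the other hand, $t_{\sigma_n}(w,\cdot)$ vanishes on $[0,n]$ and
eventually equals $1$. It takes each value $t\in(0,1)$ at some $\tau>n$.
At that time $\sigma_n$ is the last node, and
$V(w,\tau)=\gamma_{\sigma_n}(t)$. So after time $n$, the curve
$V(w,\cdot)$ comes within $2/n$ of every point of $\Omega(w)$.
Its accumulation set is therefore $\Omega(w)$.
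Since $\Omega(w)\subseteq S$, replacing $V$ by $P_B\circ V$ keeps this
property.
\end{proof}

We now slow the curves down. For each integer $i\ge1$, use uniform
continuity to divide $[i-1,i]$ into finitely many intervals on which
$V(w,\cdot)$ oscillates by at most $1/i$ for all $w\in iB$. List the
division points as $0=\tau_0<\tau_1<\cdots$. Let $\tau(r)$ be piecewise
linear with $\tau(2^j-1)=\tau_j$, and put
$\widetilde V(w,r)=V(w,\tau(r))$. For fixed $\theta\in(0,1)$, the number
of intervals $[2^j-1,2^{j+1}-1]$ that meet $[\theta r,r]$ is bounded
independently of $r$. Hence, for every $w$,
\begin{equation}
\sup_{\theta r\le s\le r}\|\widetilde V(w,s)-\widetilde V(w,r)\|\to0
\qquad\text{as }r\to\infty.
\label{eq:slow}
\end{equation}

Finally, we make the polygons have finite length where a fixed point is
wanted. Condition (B) with $U=\emptyset$ shows that $D\setminus W$ is an
increasing union of closed sets $J_1,J_2,\dots$. Let
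$\eta_j(w)=\min\{1/2,\dist(w,J_j)\}$. List the functions
$\eta_j(1-\eta_j)^i$, for $j\ge1$ and $i\ge0$, in one sequence
$a_1,a_2,\dots$. They are continuous with values in $[0,1]$, and
\[
\sum_{n\ge1}a_n(w)=\#\{j\mid w\notin J_j\}.
\]
This is finite on $D\setminus W$ and infinite on $W$.
With $\ell_0=0$ and $\ell_n=a_1+\dots+a_n$, define
\begin{equation}
Y_n(w)=\int_{\ell_{n-1}(w)}^{\ell_n(w)}\widetilde V(w,s)\,ds.
\label{eq:Y}
\end{equation}
Each $Y_n$ is continuous, and $\|Y_n\|\le a_n\le1$.

\subsection{The cosmic accumulation points}
\label{ss:finish}
\begin{thm}
\label{thm:suff}
Let $D\subseteq\R^d$ be nonempty, closed, and convex, and let $\Omega$
satisfy \textup{(A)} and \textup{(B)}. Then there is a proximal operator
$T$ with $\overline{\ran(I-T)}=D$ and $Q_T=\Omega$ on $D$.
\end{thm}
\begin{proof}
First assume $0\in\intr D$, and define $T$ by \eqref{eq:T} with the
fields \eqref{eq:Y}. Lemma~\ref{lem:g} gives $\overline{\ran(I-T)}=D$.
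For $w\in D\setminus W$, Lemma~\ref{lem:general}(a) gives
$Q_T(w)=\emptyset$.

Let $w\in W$, and write $a_n$ and $\ell_n$ for their values at $w$.
We have $\ell_n\to\infty$ and $\ell_n-\ell_{n-1}\le1$. So by
\eqref{eq:slow}, the sequence $v_n=\widetilde V(w,\ell_n)$ has
accumulation set $\Omega(w)$, and $Y_n(w)=a_n(v_n+o(1))$.
Let $u_n$ be a point of $\Omega(w)\subseteq C(w)$ nearest to $v_n$.
Then $u_n-v_n\to0$, so Lemma~\ref{lem:general}(b) applies.
Splitting the integral at $\theta\ell_n$ and using \eqref{eq:slow}
again gives
\[
\Big\|\frac{X_n}{\ell_n}-v_n\Big\|
\le\frac1{\ell_n}\int_0^{\ell_n}\|\widetilde V(w,s)-v_n\|\,ds
\le2\theta+o(1)
\]
for every $\theta\in(0,1)$. Since $\|v_n\|\to1$, we get
$X_n/\|X_n\|-v_n\to0$. Thus $Q_T(w)=\Omega(w)$.

For general $D$, let $p_0$ be a point of its relative interior, and let
$L$ be the span of $D-p_0$. Since $K(w)\subseteq L$, the set $C(w)$ is
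the same as the corresponding set for $D-p_0$ at $w-p_0$, computed in
$L$. The first case gives an operator $\Prox_f$ on $L$ that realizes
$w'\mapsto\Omega(w'+p_0)$ on $D-p_0$. (If $L=\{0\}$, take $f=0$.)
Define
\[
T(x)=\Prox_f(P_L(x))+P_{L^\perp}(x)-p_0.
\]
This is the proximal operator of
$y\mapsto f(P_L(y+p_0))+\langle p_0,y\rangle$, and
$\overline{\ran(I-T)}=D$. For $w\in D$, the operator $T_w$ acts as
$\Prox_f+(w-p_0)$ on the $L$ component and as the identity on the
$L^\perp$ component. So $Q_T(w)=\Omega(w)$.
\end{proof}

\section{Counter example: prescribed sets of cosmic divergence}
\label{s:div}
With Theorem~\ref{thm:suff}, constructing an operator comes down to
checking (A) and (B).

\subsection{Maximal divergence}
The inclusion \eqref{eq:ryu} can be an equality for all $w\in D$ at the
same time.

\begin{cor}
\label{cor:max}
Let $D\subseteq\R^d$ be nonempty, closed, and convex. The sets
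$\Omega(w)=C(w)$ satisfy \textup{(A)} and \textup{(B)}. Hence there is a
proximal operator $T$ with $\overline{\ran(I-T)}=D$ and $Q_T(w)=C(w)$
for every $w\in D$.
\end{cor}
\begin{proof}
We saw (A) in Section~\ref{s:prelim}. For (B), let $U$ be open and let
$\{p_i\}_{i\ge1}$ be dense in $D$. Let $G_m$ be the set of $w\in D$ for
which there are $u\in S\setminus U$, $p\in D$, and $t>0$ with
\[
\|u-t(w-p)\|<1/m,\qquad
\langle u,p_i-w\rangle<1/m\quad\text{for }i=1,\dots,m.
\]
Each $G_m$ is open in $D$. If $C(w)\not\subseteq U$, then $w\in G_m$ for
all $m$. Conversely, if $w\in G_m$ for all $m$, the corresponding
vectors $u$ have an accumulation point in the compact set
$S\setminus U$, and it belongs to $K(w)\cap N(w)$. So
$\{w\in D\mid C(w)\subseteq U\}=\bigcup_m(D\setminus G_m)$ is
$F_\sigma$.
\end{proof}

\subsection{Main construction}
\begin{thm}
\label{thm:divsuff}
Let $D\subseteq\R^d$ be closed and convex with nonempty interior, and
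let $E\subseteq\Sing D$ be $G_{\delta\sigma}$. There is a proximal
operator $T$ with $\overline{\ran(I-T)}=D$ and $\Div(T)=E$, such that
$T_w$ converges cosmically for every $w\in\partial D\setminus E$.
\end{thm}
\begin{proof}
Conditions (A) and (B) are unaffected by translating $D$, so we may
verify them assuming $0\in\intr D$. Let $q$ be the map of
Lemma~\ref{lem:cone}(b). For $w\in\partial D$ and $0\le r\le1/2$, let
\[
C_r(w)=C(w)\cap(q(w)+rB).
\]
This compact set is the intersection of $S$ with a convex subcone of
$K(w)\cap N(w)$, so it is connected.

Write $E=\bigcup_{j\ge1}E_j$ with each $E_j$ a $G_\delta$ set. For
$w\in E$, let $r(w)=2^{-j}$, where $j$ is the least index with
$w\in E_j$. For $w\notin E$, let $r(w)=0$. Define
\[
\Omega(w)=
\begin{cases}
C_{r(w)}(w)&\text{if }w\in\partial D,\\
\emptyset&\text{if }w\in\intr D.
\end{cases}
\]
Then (A) holds, and $\Omega(w)=\{q(w)\}$ on $\partial D\setminus E$.
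For $w\in E$, the connected set $C(w)$ has more than one point by
Lemma~\ref{lem:cone}(c). So $q(w)$ is not isolated in $C(w)$, and
$\Omega(w)$ has more than one point.

It remains to check (B). Let $U$ be open and fix $r$. Since
$C(w)\setminus U$ is compact, we have $C_r(w)\subseteq U$ if and only if
there are $c\in\mathbb Q^d$ and a rational $s>r$ such that
\[
\|q(w)-c\|<s-r,\qquad C(w)\subseteq U\cup\big(\R^d\setminus(c+sB)\big).
\]
By Lemma~\ref{lem:cone}(b) and Corollary~\ref{cor:max}, each of these
conditions defines an $F_\sigma$ subset of $\partial D$. Thus
$\{w\in\partial D\mid C_r(w)\subseteq U\}$ is $F_\sigma$. Finally,
$\{w\in D\mid\Omega(w)\subseteq U\}$ equals
\[
\intr D\ \cup\ \bigcup_{j\ge1}
\big\{w\in\partial D\setminus(E_1\cup\dots\cup E_{j-1})\ \big|\
C_{2^{-j}}(w)\subseteq U\big\},
\]
which is $F_\sigma$. Theorem~\ref{thm:suff} completes the proof.
\end{proof}

For instance, let $d\ge2$ and $D=(-\infty,0]^2\times\R^{d-2}$. Then
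$\Sing D$ is the subspace $\{0\}^2\times\R^{d-2}$, and each of its
$G_{\delta\sigma}$ subsets is a set of cosmic divergence. So one
proximal operator on $\R^3$ diverges cosmically exactly at the points
$w=(0,0,t)$ with $t$ irrational, and another does so exactly at those
with $t$ rational.

\section{Positive results}
\label{s:pos}
We now show that the examples above exhaust all possibilities.

\subsection{Results}
The inclusion in (A) is Ryu's. As noted in \cite{GK}, its proof in
\cite{Ryu} uses $x^{k+1}-x^k\to0$ along a subsequence, which can fail
for operators that are not firmly non-expansive. We therefore include an
argument that does not need this.

\begin{thm}
\label{thm:nec}
Let $T:\R^d\to\R^d$ be non-expansive and $D=\overline{\ran(I-T)}$.
Then $\Omega=Q_T$ satisfies \textup{(A)} and \textup{(B)}.
\end{thm}
\begin{proof}
For (A), let $w\in D$ be such that $T_w$ has no fixed point. Start
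\eqref{eq:iter} at an arbitrary $x^0$. Put $e=x^1-x^0$ and
$r_k=\|x^k-x^0\|$, and for large $k$ put $u^k=(x^k-x^0)/r_k$.
By Fact~\ref{fact:orbit}, we have $r_k\to\infty$ and $r_k=o(k)$, and the
accumulation set of $u^k$ is $Q_T(w)$.

The steps of the iteration have norm at most $\|e\|$, so
$u^{k+1}-u^k\to0$. A bounded sequence with this property has a compact
connected accumulation set. Every step lies in $w-D$, so $u^k\in K(w)$
and $Q_T(w)\subseteq K(w)$.

To prove $Q_T(w)\subseteq N(w)$, note that
\begin{equation}
r_k\ge\|x^{k+1}-x^1\|\ge\langle x^{k+1}-x^1,u^{k+1}\rangle
=r_{k+1}-\langle e,u^{k+1}\rangle.
\label{eq:radial}
\end{equation}
Suppose $\langle e,u^k\rangle\le-2\delta<0$ for infinitely many $k$.
For such $k$, let $m=\lceil2r_k/\delta\rceil$. Non-expansiveness gives
\[
\max_{0\le j\le m}\|x^{k+j}-x^k\|\le\max_{0\le j\le m}r_j=o(m)=o(r_k).
\]
So when $k$ is large, $\langle e,u^{k+j}\rangle\le-\delta$ for all
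$0\le j\le m$. Then \eqref{eq:radial} gives $r_{k+m}\le r_k-m\delta<0$,
which is absurd. Hence $\langle e,u\rangle\ge0$ for all $u\in Q_T(w)$.
Since $e=w-(I-T)(x^0)$ and $x^0$ is arbitrary, $Q_T(w)\subseteq N(w)$.

For (B), consider the continuous maps
\[
V_k(w)=\frac{T_w^k(0)}{1+\|T_w^k(0)\|}.
\]
Whether or not $T_w$ has a fixed point, $Q_T(w)$ consists of the
accumulation points of $V_k(w)$ that lie on $S$. So for open $U$,
\[
\{w\in D\mid Q_T(w)\subseteq U\}
=\bigcup_{m\ge1}\bigcap_{k\ge m}
\{w\in D\mid\dist(V_k(w),S\setminus U)\ge1/m\},
\]
which is $F_\sigma$.
\end{proof}

Theorems~\ref{thm:suff} and \ref{thm:nec} prove Theorem~\ref{thm:main}.

\begin{cor}
\label{cor:divnec}
Let $T:\R^d\to\R^d$ be non-expansive. Then $\Div(T)$ is a
$G_{\delta\sigma}$ subset of $\Sing D'$ for some closed convex set $D'$
with nonempty interior.
\end{cor}
\begin{proof}
Let $D=\overline{\ran(I-T)}$. By \eqref{eq:outside},
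$\Div(T)\subseteq D$. By (B), the set of $w\in D$ for which $Q_T(w)$
meets a given closed ball is $G_\delta$. A point $w$ is in $\Div(T)$
exactly when $Q_T(w)$ meets two disjoint closed balls with rational
centers and radii. So $\Div(T)$ is $G_{\delta\sigma}$.

Let $L$ be the span of $D-D$ and let $D'=D+L^\perp$. This set is closed
and convex with nonempty interior. For $w\in D$, each vector of
$C(w)\subseteq L\cap N(w)$ is an outer unit normal of $D'$ at $w$.
If $w\in\Div(T)$, there are two such vectors, and they are not opposite.
So $w\in\Sing D'$.
\end{proof}

Theorem~\ref{thm:divsuff} and Corollary~\ref{cor:divnec} prove
Theorem~\ref{thm:div}.

\begin{cor}
\label{cor:twin}
For every non-expansive $T:\R^d\to\R^d$, there is a proximal operator
$T'$ with $Q_{T'}(w)=Q_T(w)$ for all $w\in\R^d$.
\end{cor}
\begin{proof}
Use Theorems~\ref{thm:nec} and \ref{thm:suff} on
$D=\overline{\ran(I-T)}$, and \eqref{eq:outside} outside $D$.
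\end{proof}

\subsection{Interpretation: how usual is cosmic convergence?}
Let $d\ge2$. By Corollary~\ref{cor:divnec} and Fact~\ref{fact:ak},
$\Div(T)$ has $\sigma$-finite $(d-2)$-dimensional Hausdorff measure.
In the plane it is countable. When $D\ne\R^d$ has nonempty interior, the
hypersurface $\partial D$ separates the solvable equations $x-T(x)=w$
from those for which the iterates escape at linear speed. At almost
every point of this hypersurface, $T_w$ has a fixed point or converges
cosmically. In this sense Ryu's conjecture is true.

The examples mark the limits of this statement. The wedge at the end of
Section~\ref{s:div} attains dimension $d-2$. If $D\subseteq\R^2$ is the
epigraph of a convex function with a kink at every rational, then
Corollary~\ref{cor:max} and Lemma~\ref{lem:cone}(c) give divergence on a
dense subset of $\partial D$. It is also necessary to count the
translates with fixed points among the good ones. On the wedge, take
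$\Omega(w)=C(w)$ on the closed set $\Sing D$, where $C(w)$ is a fixed
quarter circle, and $\Omega(w)=\emptyset$ elsewhere. Conditions (A) and
(B) hold. For the resulting operator, every translate with zero minimal
displacement vector and no fixed point diverges cosmically.

Corollaries~\ref{cor:max} and \ref{cor:twin} confirm Ryu's second remark
in finite dimensions. Firm non-expansiveness gives no extra information
on the sets $Q_T(w)$, either one at a time or jointly. Neither does the
stronger assumption that $T$ is a proximal operator.

\subsection{Relationship to existing work}
The earlier examples of cosmic divergence that we know each treat a
single operator or flow. Besides Ryu's \cite[Section~3]{Ryu}, there is
an unpublished one by Le~Donne, reported in \cite{GK}.
Bolte and Pauwels \cite{BP} and Daniilidis, Haddou, and Ley \cite{DHL}
built $C^k$ convex functions on the plane whose unbounded gradient
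curves have no limiting direction. Ji et al.\ \cite{JDST} built a convex
classification loss with this behavior. These constructions do not
address what happens as $w$ varies. Some have smoothness or structure
that we do not claim for our operator.

On the positive side, the inclusion $Q_T(w)\subseteq K(w)$ goes back to
\cite[Theorem~2.6]{BDM}, and $Q_T(w)\subseteq N(w)$ to
\cite[Theorem~5.1]{Ryu}. Karlsson \cite[Theorem~11]{Karlsson} confined
limit sets to sectors in a metric setting. Given these inclusions and
Fact~\ref{fact:ak}, the bound on the size of $\Div(T)$ is a short step.
The main contribution here is the converse.

Lemma~\ref{lem:curve} is an interpolation theorem for cluster sets, of
the kind studied by Berman and Nishiura \cite{BN}. We proved it in full
to have it under the exact hypothesis (B), and we claim no priority for
it. The class $G_{\delta\sigma}$ is familiar from the theorem of Hahn
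and Sierpi\'nski, which identifies it with the divergence sets of
sequences of continuous real functions \cite[Section~23]{Kechris}.
Theorem~\ref{thm:div} is an analog in which the sequence must consist of
the normalized iterates of the translates of one non-expansive operator.

\section{Conclusion}
For non-expansive operators on $\R^d$, we found all possible maps
$w\mapsto Q_T(w)$ and all possible sets of cosmic divergence. Ryu's
inclusion can be an equality for every $w\in\overline{\ran(I-T)}$ at
once. Cosmic divergence is confined to the singular points of a convex
hypersurface, and there it can be prescribed on any $G_{\delta\sigma}$
set.

Our proofs use compactness of the unit sphere and the relative interior
of $D$. Neither is available in infinite dimensions, where weak cosmic
accumulation points need not have unit norm \cite[Section~4]{Ryu}.
We do not know the corresponding classification there.

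\begin{thebibliography}{99}

\bibitem{AK}
R.~D. Anderson and V.~L. Klee,
\emph{Convex functions and upper semi-continuous collections},
Duke Math. J. \textbf{19} (1952), 349--357.

\bibitem{BDM}
H.~H. Bauschke, G.~R. Douglas, and W.~M. Moursi,
\emph{On a result of Pazy concerning the asymptotic behaviour of
nonexpansive mappings},
J. Fixed Point Theory Appl. \textbf{18} (2016), 297--307.

\bibitem{BN}
R.~D. Berman and T.~Nishiura,
\emph{Applications of selection theorems to radial cluster set
interpolation for functions on the unit ball},
Ann. Acad. Sci. Fenn. Ser. A I Math. \textbf{16} (1991), 411--435.

\bibitem{BP}
J.~Bolte and E.~Pauwels,
\emph{Curiosities and counterexamples in smooth convex optimization},
Math. Program. \textbf{195} (2022), 553--603.

\bibitem{DHL}
A.~Daniilidis, M.~Haddou, and O.~Ley,
\emph{A convex function satisfying the {\L}ojasiewicz inequality but
failing the gradient conjecture both at zero and infinity},
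Bull. Lond. Math. Soc. \textbf{54} (2022), 590--608.

\bibitem{GK}
A.~W. Guti\'errez and A.~Karlsson,
\emph{Comments on the cosmic convergence of nonexpansive maps},
J. Fixed Point Theory Appl. \textbf{23} (2021), no.~4;
arXiv:2103.14499.

\bibitem{JDST}
Z.~Ji, M.~Dud\'ik, R.~E. Schapire, and M.~Telgarsky,
\emph{Gradient descent follows the regularization path for general
losses}, Conference on Learning Theory, 2020; arXiv:2006.11226.

\bibitem{Karlsson}
A.~Karlsson,
\emph{On the dynamics of isometries},
Geom. Topol. \textbf{9} (2005), 2359--2394.

\bibitem{Kechris}
A.~S. Kechris,
\emph{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{Moreau}
J.-J. Moreau,
\emph{Proximit\'e et dualit\'e dans un espace hilbertien},
Bull. Soc. Math. France \textbf{93} (1965), 273--299.

\bibitem{Pazy}
A.~Pazy,
\emph{Asymptotic behavior of contractions in Hilbert space},
Israel J. Math. \textbf{9} (1971), 235--240.

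\bibitem{RS}
S.~F. Roehrig and R.~C. Sine,
\emph{The structure of $\omega$-limit sets of nonexpansive maps},
Proc. Amer. Math. Soc. \textbf{81} (1981), 398--400.

\bibitem{Ryu}
E.~K. Ryu,
\emph{Cosmic divergence, weak cosmic convergence, and fixed points at
infinity},
J. Fixed Point Theory Appl. \textbf{20} (2018), Paper No.~109;
arXiv:1709.02838.

\end{thebibliography}

\end{document}
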